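# The Optimal Validation Budget for Differentially Private Bin Size Selection in Regular Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Vinterbo gave a differentially private procedure for choosing the bin size of a histogram. Its error grows with the number of bins in the finest candidate and with the number of candidates. We determine how far this can be improved for bounded densities on $[0,1)^d$, with $d$ fixed, under integrated squared error. The benchmark is the Laplace-perturbed histogram on the best regular grid.

Suppose that there are $n$ samples, training has privacy budget $\alpha_1$, and the best grid has $b$ bins per axis. We identify a critical validation budget of order $\min\{\sqrt{b/n},\ \alpha_1b^{-(d-1)/2}\}$. Well above it, a polynomial-time procedure nearly matches the benchmark, up to an $O(1/n)$ term and with no dependence on the candidate list. A matching lower bound holds for every private selection rule when $b$ is large but below an explicit limit. Consequently, with total budget $\alpha\le1$ and $n\alpha\to\infty$, validation is always asymptotically free when $d\ge2$. When $d=1$, it is asymptotically free, uniformly over bounded densities, if and only if $n\alpha^3\to\infty$.

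## 1 Introduction

A histogram with Laplace noise in each bin is among the simplest differentially private estimators [10]. Its accuracy depends on the bin size, and the best bin size depends on the unknown density. Without privacy, cross-validation finds an asymptotically optimal bin size [16, 17]. Wasserman and Zhou [18] asked for a private counterpart.

Chaudhuri and Vinterbo [9] gave one as an application of their stability-based validation procedure. In one dimension, with $k$ candidates of at most $b_{\max}$ bins and validation budget $\alpha_2$, their bound on the loss in validation score has order
$$\frac{b_{\max}\log k}{n\alpha_2}.$$
This can be much larger than the risk of the best candidate. Even if $b_{\max}$ is the optimal number of bins, the bound exceeds the sampling variance $b_{\max}/n$ by a factor of $(\log k)/\alpha_2$. Since any budget spent on validation is unavailable for training, it is natural to ask how much validation really needs.

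In this paper, we show that the error due to validation is governed by
$$\frac{b^{d+1}}{(n\alpha_2)^2},$$
where $b$ is the *optimal* number of bins per axis. We prove an oracle inequality with this remainder for all bounded densities. We also prove a matching lower bound for all private selection rules, stable or not, over an explicit range of $b$.

The exponent $d+1$ comes from the fact that regular grids are not nested. The grids with $b$ and $b+1$ bins have boundaries at distance about $b^{-2}$. Which grid is better can therefore depend on a few records in a slab of volume about $b^{-(d+1)}$. Our key observation is that, on any one dataset, only boundedly many grids can compete with the empirically best grid in this way. This is an arithmetic fact, and it removes the factor $\log k$ usually paid for private selection.

We then compare the cost of validation with the training noise, which has order $b^{2d}/(n\alpha_1)^2$. For $d\ge2$ validation is of lower order, and an arbitrarily small fraction of the budget suffices. For $d=1$ the exponents coincide. A constant-factor oracle inequality still holds, but the factor can be brought to one exactly when the total budget is much larger than $n^{-1/3}$.

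**Related Work.** Minimax rates for private density estimation with known smoothness are studied in [3, 12, 18]. Lalanne and Gadat [11] adapt to unknown smoothness with projection estimators, at a polylogarithmic cost, and [7] studies the cost of adaptation in the federated model. These results concern worst-case risk over smoothness classes. We compete with the best grid for each individual density. Private hypothesis selection [6] gives constant-factor guarantees in total variation for a fixed list of distributions.

Later tools for private selection remove the stability assumption [13] or allow a separate sensitivity for each candidate [15]. Applied to the score of [9], they still add noise of order at least $b/(n\alpha_2)$. If a bound on the density is known, truncating the score reduces the error to order $(\log k)/(n\alpha_2)$. This too can dominate the risk of the best histogram.

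Our procedure builds on several known ideas. Its non-private criterion is the classical penalized one [4, 16]. Scoring a candidate by its worst pairwise comparison appears in [6, 15], and our comparison is a closed-form instance of approximate inverse sensitivity [2]. The large margin mechanism [8] also replaces $k$ by a data-dependent count of competitors. Our lower bound uses the standard coupling form of the two-point method [1, 3]. To our knowledge, the counting lemma for grids, the critical budget, and the distinction between $d=1$ and $d\ge2$ are new.

## 2 Preliminaries

**Privacy Definition.** Two datasets are neighbors if they differ in the value of one record.

**Definition 1** *An algorithm $\mathcal A$ is $(\alpha,\delta)$-differentially private if $\Pr(\mathcal A(T)\in S)\le e^\alpha\Pr(\mathcal A(T')\in S)+\delta$ for all neighbors $T,T'$ and all measurable $S$. When $\delta=0$ we call it $\alpha$-differentially private.*

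Budgets add under composition. If each score $s(b)$ changes by at most $\eta$ between neighbors, then sampling $b$ with probability proportional to $e^{-\alpha s(b)/(2\eta)}$ is $\alpha$-differentially private [14].

**Training Procedure.** The dataset $T$ consists of $n$ independent samples from a density $f\le F$ on $[0,1)^d$. Our procedures do not know $F$. We write $\|\cdot\|$ for the $L_2$ norm. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line.

The *$b$-grid* divides $[0,1)^d$ into $b^d$ half-open cubes of side $1/b$. Let $S_b$ be the space of functions constant on its cells. Let $f_b$ be the projection of $f$ onto $S_b$, and let $g_b\in S_b$ be the ordinary histogram density estimate of $T$. The training procedure outputs
$$\hat f_b=g_b+\frac{2b^d}{n\alpha_1}\sum_{I}Z_I\mathbf 1_I,$$
with an independent standard Laplace variable $Z_I$ for each cell $I$. It is $\alpha_1$-differentially private [10]. This is the estimator of [9] before clipping and renormalization.

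**Risk and Selection Rules.** Define
$$R(b)=\|f-f_b\|^2+V(b),\qquad V(b)=\frac{b^d}{n}+\frac{8b^{2d}}{(n\alpha_1)^2}.$$
A direct calculation gives $\mathbb E\|\hat f_b-f\|^2=R(b)-\|f_b\|^2/n$. Thus $R(b)$ is the mean integrated squared error, up to at most $F/n$.

Let $\mathcal B\subseteq\{1,\dots,\lfloor n^{1/d}\rfloor\}$ be the candidate list. Let $b_*$ minimize $R$ over $\mathcal B$, and put $R^*=R(b_*)$. We write $R_{\alpha_1}$ and $R^*_{\alpha_1}$ when the training budget needs to be shown. A *selection rule* is a randomized map from $T$ to some $\hat b\in\mathcal B$, and we measure it by $\mathbb E R(\hat b)$.

## 3 The Critical Budget and a Validation Procedure

**Definition 2 (Critical Budget)** *The critical budget at $b$ is*
$$\alpha_c(b)=\left(\frac nb+\frac{8b^{d-1}}{\alpha_1^2}\right)^{-1/2}.$$
*For a validation budget $\alpha_2$, we put $\theta(b)=\alpha_c(b)/\alpha_2$.*

Equivalently,
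$$\frac{b^{d+1}}{(n\alpha_2)^2}=\theta(b)^2\,V(b).\tag{1}$$

Algorithm 1 compares the candidates in pairs. The number $t(b,a)$ is a lower bound on how much the empirical measure must change before $b$ looks as good as $a$.

**Algorithm 1** Validate$(\mathcal B,T,\alpha_1,\alpha_2,\gamma)$

1. **Inputs:** Candidate list $\mathcal B$, data $T$, budgets $\alpha_1,\alpha_2$, penalty weight $\gamma\ge0$. Let $\tau=4/(n\alpha_2)$.
2. For each $b\in\mathcal B$, compute $Q(b)=-\|g_b\|^2+b^d/n+V(b)+\gamma b^{d+1}$.
3. For each $a,b\in\mathcal B$, let $t(b,a)$ be the nonnegative solution $t$ of
$$\max(a,b)^d\,t^2+2\|g_b-g_a\|_\infty\,t=\max\{0,\,Q(b)-Q(a)\}.\tag{2}$$
4. Let $s(b)=\max_{a\in\mathcal B}t(b,a)$. Output $\hat b=b$ with probability proportional to $e^{-s(b)/\tau}$.

The end-to-end procedure then releases $\hat f_{\hat b}$, using the same data and fresh noise. For fixed $d$, the number of arithmetic operations is polynomial in $n$.

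Equation (2) shows that a comparison is fragile when $g_b-g_a$ is large in the supremum norm relative to its $L_2$ norm. The following lemma says that this happens for few values of $b$.

**Lemma 1 (Few Fragile Comparisons)** *Fix a positive integer $a$ and $g\in S_a$. For each $b\in\mathcal B$, let $h_b\in S_b$ be arbitrary. Put $M_b=\max(a,b)$ and*
$$A_b=2^{d+3}d^2\,M_b^{d+1}\,\frac{\|g-h_b\|^2}{\|g-h_b\|_\infty^2},\qquad w_b=\min\{A_b,\ M_b/2\},$$
*with $A_b=\infty$ if $h_b=g$. Then:*

1. *$w_b\ge M_b/(2a)$ for every $b$.*
2. *For every $A\ge1$, at most $8A^3$ values of $b$ have $w_b\le A$.*

The count depends on neither $a$ nor $\mathcal B$.

### 3.1 Performance Guarantees

Theorems 1 and 2 give the privacy and utility of Algorithm 1, and Theorem 3 gives the lower bound. All proofs are in the Appendix.

**Theorem 1 (Privacy Guarantees)** *Algorithm 1 is $\alpha_2$-differentially private. The end-to-end procedure is $(\alpha_1+\alpha_2)$-differentially private.*

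**Theorem 2 (Utility Guarantees)** *Let $0<\epsilon\le1/10$ and $\gamma=\tau^2/\epsilon$. For every density $f\le F$,*
$$\mathbb ER(\hat b)\le(1+C\epsilon)R^*+\frac{C\,b_*^{d+1}}{\epsilon\,(n\alpha_2)^2}+\frac{CF^2}{\epsilon^4n}.$$
*The same bound holds for $\mathbb E\|\hat f_{\hat b}-f\|^2$.*

**Theorem 3 (Lower Bound)** *Let $b$ exceed a constant depending only on $d$, and let $b,b+1\in\mathcal B$. Put $\theta=\theta(b)$, and suppose that*
$$(1+\theta^2)\,b^{d+1}V(b)\le1.\tag{3}$$
*For every $(\alpha_2,\delta)$-differentially private selection rule with $\delta\le\alpha_2$, there is a density $f\le2$ with $b_*\in\{b,b+1\}$ and*
$$\mathbb ER(\hat b)\ge\big(1+c\min\{\theta+\theta^2,\ b\}\big)R^*.$$

To compare the two bounds, fix $\theta$ and let $b\to\infty$ subject to (3). By (1), Theorem 2 with $\epsilon=\min(\theta,1/10)$ gives a risk ratio of at most $1+C(\theta+\theta^2)+o(1)$. The best worst-case ratio over densities $f\le2$ with $b_*\in\{b,b+1\}$ is therefore
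$$1+\Theta(\theta+\theta^2).$$
The upper bound uses pure privacy, while the lower bound allows $\delta$ as large as $\alpha_2$.

Condition (3) keeps the hard densities bounded. Theorem 3 concerns the choice of a bin size, which is the task in [9]. It makes no claim about estimators of other forms.

## 4 Case Studies

We now fix a total budget $\alpha$ and compare with an oracle that knows the best grid and spends all of $\alpha$ on training. In this section, $\mathcal B=\{1,\dots,\lfloor n^{1/d}\rfloor\}$.

**Definition 3** *Let $\alpha=\alpha(n)\le1$ satisfy $n\alpha\to\infty$. Validation is asymptotically free if for all $\epsilon>0$ and $F\geq 1$ there is a constant $K$ with the following property. For all large $n$, there are a split $\alpha=\alpha_1+\alpha_2$ and an $\alpha_2$-differentially private selection rule such that, for every $f\le F$,*
$$\mathbb ER_{\alpha_1}(\hat b)\le(1+\epsilon)R^*_\alpha+K\left(\frac1n+\frac1{(n\alpha)^2}\right).$$

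The last term has the order of the error in privately estimating a single proportion.

### 4.1 Histograms in Two or More Dimensions

**Theorem 4** *If $d\ge2$, validation is asymptotically free for every sequence $\alpha$ as in Definition 3.*

### 4.2 Histograms in One Dimension

**Theorem 5** *Let $d=1$ and $f\le F$.*

1. *With $\alpha_1=\alpha_2=\alpha/2$ and $\gamma=10\tau^2$, Algorithm 1 satisfies $\mathbb ER_{\alpha_1}(\hat b)\le CR^*_\alpha+CF^2/n$.*
2. *If $\gamma=0$, $\epsilon\le c$ and $n\alpha_2^3\ge F/\epsilon^3$, it satisfies $\mathbb ER(\hat b)\le(1+C\epsilon)R^*+CF^2/(\epsilon^4n)$.*
3. *For a sequence $\alpha$ as in Definition 3, validation is asymptotically free if and only if $n\alpha^3\to\infty$.*

Following [9], we have taken bin sizes to be reciprocals of integers. This convention matters under privacy. Section 5.7 shows that, with just two real bin sizes, every private estimator can lose a factor of order $\sqrt n$ against the better one.

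## 5 Appendix

### 5.1 Proof of Theorem 1

PROOF: Fix $a,b$ and let $K=\max(a,b)^d$. Define the symmetric kernel
$$\kappa(x,y)=b^d\,\mathbf 1(x,y\text{ share a $b$-cell})-a^d\,\mathbf 1(x,y\text{ share an $a$-cell}),$$
so that $|\kappa|\le K$. If $P_n$ is the empirical measure, then
$$(g_b-g_a)(x)=\int\kappa(x,y)\,dP_n(y),\qquad\|g_b\|^2-\|g_a\|^2=\iint\kappa\,dP_n\,dP_n.$$

Write $u=Q(b)-Q(a)$, $v=\|g_b-g_a\|_\infty$ and $t=t(b,a)$, and use primes for a neighboring dataset. Changing a record adds to $P_n$ a signed measure of total absolute mass at most $\eta=2/n$. Hence
$$v'\le v+\eta K,\qquad u'\ge u-2\eta v-\eta^2K.$$
If $t>\eta$, then $u=Kt^2+2vt$, and so
$$u'\ge K(t-\eta)^2+2(v+\eta K)(t-\eta)\ge K(t-\eta)^2+2v'(t-\eta).$$
Thus $t'\ge t-\eta$, which also holds trivially when $t\le\eta$. By symmetry $|t-t'|\le\eta$, so each $s(b)$ has sensitivity at most $\eta$.

Since $1/\tau=\alpha_2/(2\eta)$, Step 4 is $\alpha_2$-differentially private. Composition gives the second claim. □

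### 5.2 Proof of Lemma 1

PROOF: Write $r_b=\|g-h_b\|$ and $v_b=\|g-h_b\|_\infty$. Call $b$ *fragile* if $A_b<M_b/2$. We first prove the following claim.

*If $b$ is fragile, then $g$ differs by at least $v_b/(2d)$ on two $a$-cells with a common face. The coordinate $p/q$ of that face, in lowest terms, satisfies $M_b/A_b\le q\le a$.*

Drop the subscript $b$. Choose intersecting cells $I=\prod_iI_i$ of the $a$-grid and $J=\prod_iJ_i$ of the $b$-grid with $|g(I)-h(J)|=v$. Call a pair of intervals *wide* if their intersection has length at least $1/(2M)$.

If $(I_i,J_i)$ is wide, put $I_i'=I_i$ and $J_i'=J_i$. Otherwise neither interval contains the other, and their intersection is bounded by one endpoint of each. In that case, let $I_i'$ and $J_i'$ be the neighbors of $I_i$ and $J_i$ across these respective endpoints. All grid intervals have length at least $1/M$, so in both cases $(I_i',J_i)$ and $(I_i,J_i')$ are wide.

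For $0\le m\le d$, set
$$I^m=\prod_{i\le m}I_i'\times\prod_{i>m}I_i,\qquad J^m=\prod_{i\le m}J_i\times\prod_{i>m}J_i'.$$
The volume of $I^m\cap J^m$ is at least $(2M)^{-d}$. As $b$ is fragile,
$$|g(I^m)-h(J^m)|\le(2M)^{d/2}r<\frac v{4d}.\tag{4}$$
Since $I^0=I$ and $J^d=J$, it follows that $|g(I^0)-g(I^d)|\ge v/2$. Hence some $m\geq1$ has $|g(I^{m-1})-g(I^m)|\ge v/(2d)$. These two cells are distinct, so they share a face. Its coordinate $p/q$ is an endpoint of $I_m\cap J_m$, and $q$ divides $a$.

By (4), $|g(I^{m-1})-h(J^m)|\ge v/(4d)$. The cells $I^{m-1}$ and $J^m$ form a wide pair in every coordinate except $m$. Writing $\ell=|I_m\cap J_m|$, we obtain
$$r^2\ge\ell\,(2M)^{-(d-1)}\Big(\frac v{4d}\Big)^2,\qquad\text{that is,}\qquad\ell\le\frac{A_b}{M^2}.$$
On the other hand, $\ell$ is a nonzero distance between $p/q$ and a multiple of $1/b$. So $\ell\ge1/(qb)\ge1/(qM)$. This gives $q\ge M/A_b$ and proves the claim.

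Part 1 follows, because $w_b=A_b\ge M_b/a$ when $b$ is fragile, and $w_b=M_b/2$ otherwise.

For Part 2, a non-fragile $b$ with $w_b\le A$ has $b\le2A$. Let $\mathcal F$ be the set of fragile $b$ with $A_b\le A$, and suppose it is nonempty. Apply the claim to the member of $\mathcal F$ with the largest $v_b$. We obtain one face, at a coordinate $p/q$ with $a/A\le q\le a$, across which $g$ jumps by at least $v_b/(2d)$ for *every* $b\in\mathcal F$.

Fix $b\in\mathcal F$ and put $\ell'=\min\{\operatorname{dist}(p/q,\mathbb Z/b),\,1/a\}$. Consider the two slabs of thickness $\ell'$ on either side of this face. At mirror-image points in their interiors, $h_b$ takes equal values, while the values of $g$ differ by at least $v_b/(2d)$. Therefore
$$r_b^2\ge\frac12\,\ell'\,a^{-(d-1)}\Big(\frac{v_b}{2d}\Big)^2.$$
This gives $\ell'\le A_b/M_b^2<1/a$, and hence $\operatorname{dist}(p/q,\mathbb Z/b)\le A/M_b^2$. Multiplying by $qb\le M_b^2$, we get
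$$\operatorname{dist}(bp,\ q\mathbb Z)\le A.$$

As $p$ is coprime to $q$, this confines $b$ to at most $2A+1$ residue classes modulo $q$. The claim also gives $b\le M_b\le Aa\le A^2q$. Thus $|\mathcal F|\le(2A+1)(A^2+1)\le6A^3$, and the total count is at most $8A^3$. □

### 5.3 Two Probabilistic Lemmas

In Sections 5.3, 5.4 and 5.6, $a$ denotes a minimizer of $Q$, and $w_b$ is given by Lemma 1 with $g=g_a$ and $h_b=g_b$. We abbreviate
$$M=\max(a,\hat b),\quad w=w_{\hat b},\quad t=t(\hat b,a),\quad r=\|g_{\hat b}-g_a\|,\quad v=\|g_{\hat b}-g_a\|_\infty.$$
Let $u=Q(\hat b)-Q(a)$. By (2) and Lemma 1,
$$u=M^dt^2+2vt,\qquad v\le\frac{CM^{(d+1)/2}\,r}{\sqrt w},\qquad\frac M{2a}\le w\le M.\tag{5}$$

**Lemma 2 (Selection Noise)** *There is a random variable $W\ge1$ such that $t\le W\tau w^{1/12}$ and, for each $j$, $\mathbb E[W^j\mid T]$ is bounded by a constant depending only on $j$.*

PROOF: Fix $T$. Lemma 1 gives $w_b\ge1/2$. Grouping the $w_b$ into dyadic ranges gives
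$$\sum_bw_b^{-4}\le8\cdot16+\sum_{i\ge1}8\cdot2^{3i}\,2^{-4(i-1)}=256.$$
Since $s(a)=0$, we have $\Pr(\hat b=b\mid T)\le e^{-s(b)/\tau}\le e^{-t(b,a)/\tau}$. Summing over $b$, for every $x\ge0$,
$$\Pr\big(t>\tau(4\log w+x)\mid T\big)\le256e^{-x}.$$
For $w\ge1/2$ we have $4\log w+x\le(48+2x)w^{1/12}$. So $W=\max\{1,\ t/(\tau w^{1/12})\}$ satisfies $\Pr(W>48+2x\mid T)\le256e^{-x}$. □

For a function $\phi$, write $\nu(\phi)=\int\phi\,dP_n-\int\phi f$. Define
$$\chi_b=\|g_b-f_b\|,\qquad\xi_b=\frac{b^d}n-\chi_b^2+2\nu(f-f_b).$$
Expanding $\|g_b\|^2=\|f_b\|^2+2\nu(f_b)+\chi_b^2$ gives
$$Q(b)+\|f\|^2+2\nu(f)=R(b)+\gamma b^{d+1}+\xi_b,\qquad\mathbb E\xi_b=\frac{\|f_b\|^2}n\le\frac Fn.\tag{6}$$
The next lemma is a standard model selection estimate in the style of [4].

**Lemma 3 (Sampling Noise)** *For $0<\epsilon<1$, there is a function $Z\ge0$ of $T$ with $\mathbb EZ\le CF^2/(\epsilon^4n)$ such that, for all $b\in\mathcal B$,*
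$$\chi_b^2\le(1+\epsilon)\frac{b^d}n+Z,\qquad\xi_b\ge-\epsilon R(b)-Z.$$

PROOF: We use Bousquet's inequality [5]. Let $X=\sup_\phi\nu(\phi)$ over a countable class whose members, after centering, are bounded by $L$ and have variance at most $\sigma^2$. Then, with probability at least $1-e^{-x}$,
$$X\le\mathbb EX+\sqrt{2x(\sigma^2+2L\,\mathbb EX)/n}+Lx/(3n).$$

Let $m=b^d\le n$ and $x\ge1$. The variable $\chi_b$ is such a supremum over a dense subset of the unit ball of $S_b$, with $L=2\sqrt m$, $\sigma^2=F$ and $\mathbb E\chi_b\le\sqrt{m/n}$. So, with probability at least $1-e^{-x}$,
$$\sqrt n\,\chi_b\le\sqrt m+C\big(\sqrt{Fx}+m^{1/4}\sqrt x+x\big).$$
Squaring, and using $F\ge1$ and the AM–GM inequality, gives
$$n\chi_b^2\le(1+\epsilon/2)m+CFx^2/\epsilon^3.\tag{7}$$
The single function $f_b-f$ has $L=2F$ and $\sigma^2=F\|f-f_b\|^2$. So, with probability at least $1-e^{-x}$,
$$-2\nu(f-f_b)\le\epsilon\|f-f_b\|^2+CFx/(\epsilon n).\tag{8}$$

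Let $Y\ge0$ be the least number such that (7) and (8) hold for all $b\in\mathcal B$ with $x=2\log(2b)+Y$. A union bound gives $\Pr(Y>y)\le e^{-y}$. We have $x^2\le Cm^{1/5}+2Y^2$, and Young's inequality gives
$$CFm^{1/5}/\epsilon^3\le\epsilon m/2+C'F^{5/4}/\epsilon^4.$$
The lemma follows with $Z=CF^2(1+Y^2)/(\epsilon^4n)$. □

### 5.4 Proof of Theorem 2

PROOF: Put
$$G=\gamma b_*^{d+1},\qquad\rho=\frac{F^2}{\epsilon^4n},\qquad U=R^*+G+\xi_{b_*}+Z.$$
Then $\mathbb EU\le R^*+G+C\rho$. Since $Q(a)\le Q(b_*)$, Equation (6) and Lemma 3 give
$$(1-\epsilon)R(a)+\gamma a^{d+1}\le U,\qquad(1-\epsilon)R(\hat b)+\gamma\hat b^{d+1}\le U+u.\tag{9}$$
From the first inequality and $R(a)\ge R^*$,
$$\mathbb ER(a)\le2\,\mathbb EU,\qquad\mathbb E[\gamma a^{d+1}]\le\epsilon R^*+G+C\rho.\tag{10}$$
Also $\|g_b-f\|^2=\|f-f_b\|^2+\chi_b^2\le2R(b)+Z$ for every $b\in\mathcal B$. Hence
$$r^2\le4R(\hat b)+4R(a)+4Z.\tag{11}$$
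Equations (9)–(11) hold for every $\gamma\ge0$.

Now let $\gamma=\tau^2/\epsilon$, and put $y=tM^{(d+1)/2}/\sqrt w$. By (5),
$$u\le y^2+Cyr\le\epsilon r^2+Cy^2/\epsilon.$$
By Lemma 2 and $w\ge M/(2a)$,
$$y^2\le W^2\tau^2M^{d+1}w^{-5/6}\le2W^2\tau^2M^{d+1/6}a^{5/6}.$$
Young's inequality bounds $Cy^2/\epsilon$ by $\gamma M^{d+1}+C\gamma W^{3d+3}a^{d+1}$. Since $M^{d+1}\le\hat b^{d+1}+a^{d+1}$, we conclude that
$$u\le\epsilon r^2+\gamma\hat b^{d+1}+CW^{3d+3}\gamma a^{d+1}.$$
Substitute this and (11) into (9). The terms $\gamma\hat b^{d+1}$ cancel, leaving
$$(1-5\epsilon)R(\hat b)\le U+4\epsilon R(a)+4\epsilon Z+CW^{3d+3}\gamma a^{d+1}.$$

Take expectations, first conditionally on $T$, which determines $a$. Lemma 2 and (10) give
$$\mathbb ER(\hat b)\le(1+C\epsilon)R^*+CG+C\rho.$$
This is the stated bound, as $G=16b_*^{d+1}/(\epsilon n^2\alpha_2^2)$.

Finally, the Laplace noise is fresh and centered, so Lemma 3 gives
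$$\mathbb E\|\hat f_{\hat b}-f\|^2=\mathbb E\Big[\|f-f_{\hat b}\|^2+\chi_{\hat b}^2+\frac{8\hat b^{2d}}{(n\alpha_1)^2}\Big]\le(1+\epsilon)\,\mathbb ER(\hat b)+\mathbb EZ.\qquad\square$$

### 5.5 Proof of Theorem 3

**Lemma 4 (Two Points)** *Suppose that an algorithm is $(\alpha,\delta)$-differentially private with $\delta\le\alpha$. If two densities are within total variation distance $1/(4n\alpha)$, then the laws of its output on $n$ samples from each are within total variation distance $1/2$.*

PROOF: On neighboring datasets, the output laws are within distance $1-e^{-\alpha}+\delta\le2\alpha$. The two samples can be coupled to differ in at most $1/(4\alpha)$ records in expectation. The triangle inequality finishes the proof. □

PROOF: (Of Theorem 3) Write $V=V(b)$ and $\ell=1/(b(b+1))$. Terms $o(1)$ tend to zero as $b\to\infty$, uniformly in everything except $d$. Note that $V(b+1)=(1+o(1))V$.

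For $0<\Delta\le1$ and $x\in[\frac1{b+1},\frac1b]$, consider the density
$$f^x=1+\Delta\big(\mathbf 1_{[0,x)^d}-x^d\big)\le2.$$
These densities satisfy
$$d_{TV}(f^x,f^{x'})\le d\Delta b^{1-d}|x-x'|.\tag{12}$$
The projection of a product function onto $S_q$ is the product of its one-dimensional projections. So the risk of the $q$-grid under $f^x$ is $R^x(q)=B_q(x)+V(q)$, where
$$B_q(x)=\Delta^2\big(x^d-(x-\beta_q(x))^d\big),\qquad\beta_q(x)=\frac{\{qx\}(1-\{qx\})}q,\tag{13}$$
and $\{\cdot\}$ denotes the fractional part.

Put $\Delta_0^2=b^{d+1}V/(8d)$, which is at most $1$ by (3). For $q\le b$ we have $x-\beta_q(x)=qx^2$. So if $\Delta\ge\Delta_0$ and $q<b$, then
$$B_q(x)-B_b(x)=\Delta^2x^{2d}(b^d-q^d)\ge(1-o(1))\frac{(b-q)V}{8d}.$$
Meanwhile $V-V(q)\le2d(b-q)V/b$. For large $b$, therefore,
$$R^x(q)>R^x(b)\quad\text{whenever }q<b\text{ and }\Delta\ge\Delta_0.\tag{14}$$

**A ratio of $1+c\min(\theta,1)$.** Take $\Delta=\Delta_0$ and write $x=\frac1{b+1}+z\ell$ with $z\in[0,1]$. For $0<z<1$, we have $\beta_b'(x)=-1+o(1)$ and $\beta_{b+1}'(x)=1+o(1)$, and both $\beta_b$ and $\beta_{b+1}$ are at most $\ell$. Differentiating (13) gives
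$$\frac{\partial B_b}{\partial z}=-(1+o(1))\frac V8,\qquad\frac{\partial B_{b+1}}{\partial z}=(1+o(1))\frac V8.$$
Also $B_b=0$ at $z=1$, and $B_{b+1}=0$ at $z=0$. Hence $R^x(b+1)-R^x(b)$ has derivative at least $V/5$ in $z$ and vanishes at some $z_0=1/2+o(1)$. Moreover, $R^x(b+1)\le(9/8+o(1))V$.

We next check that $R^x(q)>R^x(b+1)$ for all $q>b+1$. If $q>1.4b$, this follows from $V(q)\ge1.4V$. If $b+1\le q\le1.4b$, then $1\le qx<\sqrt2$. In this range $\beta_q(x)=3x-qx^2-2/q$ increases with $q$, as does $V(q)$.

Together with (14), this shows that $b_*\in\{b,b+1\}$. It also shows that an output on the wrong side of $b+\frac12$ has excess risk at least $|R^x(b+1)-R^x(b)|$.

Let $\zeta=\min(\theta,1)/(4d)$, and consider the two densities with $z=z_0\pm\zeta$. By (12) and (1), their total variation distance is at most
$$2d\zeta\Delta_0b^{-(d+1)}\le\frac{\zeta\sqrt d}{n\alpha_2\theta}\le\frac1{4n\alpha_2}.$$
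Their optimal grids lie on opposite sides of $b+\frac12$. By Lemma 4, under one of them the rule chooses the wrong side with probability at least $1/4$. Its expected excess risk is then at least $\zeta V/20$. Since $R^*\le2V$, the ratio is at least $1+\zeta/40$.

**A ratio of $c\min(\theta^2,b)$.** Suppose that $\theta^2\ge2d$, and take $\Delta=b^{d+1}/(4dn\alpha_2)$. By (1), $\Delta^2=\theta^2b^{d+1}V/(16d^2)$, so $\Delta_0\le\Delta\le1$.

Consider $x_1=1/b$ and $x_2=1/(b+1)$. By (12), the two densities are within distance $1/(4n\alpha_2)$. They lie in $S_b$ and $S_{b+1}$ respectively. So both have $R^*\le2V$ and, by (14), $b_*\in\{b,b+1\}$.

If $q\le1/(2\ell)$, then
$$\operatorname{dist}(x_1,\mathbb Z/q)+\operatorname{dist}(x_2,\mathbb Z/q)\ge\ell,$$
because the two nearest grid points either coincide or are at least $2\ell$ apart. By (13), $B_q(x)\ge\Delta^2x^{d-1}\operatorname{dist}(x,\mathbb Z/q)/2$. Hence $B_q(x_1)+B_q(x_2)\ge c\theta^2V$. If instead $q>1/(2\ell)$, then $V(q)\ge bV/2$. Thus every $q$ satisfies
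$$R^{x_1}(q)+R^{x_2}(q)\ge c\min(\theta^2,b)V.$$
By Lemma 4, the two output laws share mass at least $1/2$. So one of the two densities has $\mathbb ER(\hat b)\ge c\min(\theta^2,b)R^*$.

The second bound proves the theorem when $\theta$ and $b$ exceed a large constant depending on $d$. The first proves it for the remaining $\theta$. □

### 5.6 Proofs of Theorems 4 and 5

We use throughout that $R_\alpha(b)\le R_{\alpha_1}(b)\le(\alpha/\alpha_1)^2R_\alpha(b)$ for $\alpha_1\le\alpha$.

PROOF: (Of Theorem 4) Apply Theorem 2 with $\alpha_2=\epsilon\alpha$ and $\alpha_1=(1-\epsilon)\alpha$. Since $d+1<2d$, there is a constant $K$, depending on $\epsilon$ and $d$, such that $b^{d+1}/\epsilon^3\le\epsilon b^{2d}+K$ for all $b$. Hence
$$\frac{b_*^{d+1}}{\epsilon(n\alpha_2)^2}\le\epsilon R^*_{\alpha_1}+\frac K{(n\alpha)^2}.$$
The theorem follows after rescaling $\epsilon$. □

PROOF: (Of Theorem 5) Part 1 is Theorem 2 with $\epsilon=1/10$, since $b_*^2/(n\alpha_2)^2\le R^*_{\alpha_1}\le4R^*_\alpha$.

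For Part 2, the hypothesis says that $\tau F^{1/3}\le4\epsilon n^{-2/3}$. We bound the two terms of $u=Mt^2+2vt$. By Lemma 2, $F\geq 1$ and $w\le M\le n$,
$$Mt^2\le W^2\tau^2M^{7/6}\le\frac{16\epsilon^2W^2M^{5/6}}n\le\frac{16\epsilon^2(M+W^{12})}n.\tag{15}$$

Suppose first that $v\le2F$. By (5), $v\le CF^{1/3}(Mr)^{2/3}w^{-1/3}$. Lemma 2, the bound $w\ge M/(2a)$ and the weighted AM–GM inequality give
$$vt\le C\epsilon\,(r^2)^{1/3}\Big(\frac Mn\Big)^{5/12}\Big(\frac{W^4a}n\Big)^{1/4}\le C\epsilon\Big(r^2+\frac Mn+\frac{W^4a}n\Big).$$

Suppose next that $v>2F$. We have $\|f_{\hat b}-f_a\|_\infty\le F$ and $\|g_b-f_b\|_\infty\le\sqrt b\,\chi_b$ for every $b$. Hence $v\le2\sqrt M(\chi_{\hat b}+\chi_a)$, and
$$vt\le\epsilon(\chi_{\hat b}+\chi_a)^2+Mt^2/\epsilon.$$

In both cases, (11), (15), Lemma 3 and $M/n\le R(\hat b)+R(a)$ give
$$u\le C\epsilon\big(R(\hat b)+W^{12}R(a)+Z\big).$$
Insert this into (9) with $\gamma=0$. For $\epsilon\le c$, the term in $R(\hat b)$ can be moved to the left side. Taking expectations with Lemma 2 and (10) proves Part 2.

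For Part 3, suppose that $n\alpha^3\to\infty$. Then Part 2 applies with $\alpha_2=\epsilon\alpha$ and $\alpha_1=(1-\epsilon)\alpha$ for all large $n$, so validation is asymptotically free.

Conversely, suppose that $n\alpha^3$ is bounded along a subsequence. Any rule allowed in Definition 3 is $\alpha$-differentially private, and $R_{\alpha_1}\ge R_\alpha$. We may therefore apply Theorem 3 with both budgets equal to $\alpha$. Take
$$b=\Big\lfloor\tfrac12\min\{n^{1/3},\sqrt{n\alpha}\}\Big\rfloor\to\infty.$$
Then $\theta^2=(8+n\alpha^2/b)^{-1}\le1/8$ and $b^2V(b)\le5/8$, so (3) holds. Also
$$n\alpha^2/b\le4\max\{(n\alpha^3)^{2/3},(n\alpha^3)^{1/2}\},$$
so $\theta$ is bounded away from zero along the subsequence.

We obtain densities $f\le2$ with $\mathbb ER_{\alpha_1}(\hat b)\ge(1+c')R^*_\alpha$, where $c'>0$ does not depend on $n$ or on the rule. For these densities,
$$R^*_\alpha\ge V(b)\ge b\Big(\frac1n+\frac1{(n\alpha)^2}\Big).$$
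The remainder in Definition 3 is therefore $o(R^*_\alpha)$, and the definition fails for $\epsilon<c'$. □

### 5.7 An Example to Show that Integer Bin Counts are Needed

Let $d=1$ and $n\alpha\ge5$. Put $p=1/(4n\alpha)$, and consider the bin sizes $h_1=0.4$ and $h_2=0.4+p$. Each size $h$ gives the three bins $[0,h)$, $[h,2h)$ and $[2h,1)$, all of length at least $0.1$.

The density $f^{h}=1+\mathbf 1_{[0,h)}-h$ is constant on these bins. So the $\alpha$-differentially private Laplace histogram with the correct size has risk $O(1/n+1/(n\alpha)^2)$.

The densities $f^{h_1}$ and $f^{h_2}$ are within total variation distance $p$, and $\|f^{h_1}-f^{h_2}\|^2=p(1-p)$. By Lemma 4, every $\alpha$-differentially private estimator has risk at least $c/(n\alpha)$ under one of them. Its risk ratio is therefore at least $c\min(1/\alpha,\ n\alpha)$, which has order $\sqrt n$ at $\alpha=n^{-1/2}$. Thus Part 1 of Theorem 5 cannot be extended to arbitrary real bin sizes.
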